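# Detection in a union of two complex cones can cost as many magnitude measurements as recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Han retrieve a signal from a union of real cones in two steps: they detect its cone and then recover it there. We ask what the first step costs for complex signals. In $\mathbb R^n$, two magnitude measurements distinguish any two pointed cones that can be distinguished at all. We show that in $\mathbb C^n$ the worst-case number is exactly $2n-1$, which is already enough to recover the signal. The lower bound holds for adaptive schemes and for arbitrary Hermitian quadratic measurements. For cones with margin $\delta$ we also determine the dimension-free cost. It is $\Theta(1/\delta)$ for fixed measurements and $\Theta(\log(1/\delta))$ for adaptive ones, the latter attained by bisection on the unknown global phase.

## I. Introduction

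In phase retrieval a signal $x$ is observed through magnitudes $|a_1(x)|,\dots,|a_m(x)|$ of linear functionals. Prior information can reduce the number $m$ needed. Following the Xampling approach to unions of subspaces [2], Li and Han [1] treated a union of $L$ finitely generated cones in $\mathbb R^n$ by first detecting the cone that contains the signal. Their detector discards one cone at a time, so its efficiency rests on the low cost of deciding between two cones.

In optics and most other applications the signals are complex. The sign ambiguity then becomes a circle of phases, and this changes the cost of the two-cone decision completely.

### A. Notations and definitions

A *cone* is the set of combinations, with nonnegative real coefficients, of finitely many vectors of $\mathbb C^n$. All cones are assumed nonzero and *pointed*, meaning $C\cap(-C)=\{0\}$. For nonzero generators, pointedness is the overlap property of [1]. The *rank* of a cone is the dimension of its complex span.

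Functionals are complex-linear and norms are Euclidean. We write $\mathbb TS=\{e^{it}x:t\in\mathbb R,\ x\in S\}$.

A scheme is *fixed* if its functionals are chosen in advance. It is *adaptive* if each functional may depend, in any way, on the earlier outcomes. Schemes are deterministic, know the cones, and receive exact data.

**Definition 1.1.** A scheme *detects* $C_1\cup\dots\cup C_L$ if every nonzero $x$ in the union lies in a unique $C_j$ and the outcomes determine $j$. The union is *detectable* if some finite scheme detects it.

### B. The problem and our goals

**Problem 1.2.** How many magnitude measurements are needed to detect a union of two cones in $\mathbb C^n$? Is detection always cheaper than recovery? If not, under what condition is its cost independent of $n$?

### C. Existing results and our contributions

*1) Cost of measurements.* Suppose that for each pair of real cones some functional is positive on the generators of one and zero on the other. Then [1] detects with $L-1$ measurements. It recovers with at most $\Gamma$ more, where $\Gamma$ is the largest rank.

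Most other measurement counts concern recovery. Recovery in $\mathbb R^n$ needs $2n-1$ fixed measurements [3]. In $\mathbb C^n$, $4n-4$ suffice [4], and the minimum for almost every signal is $2n$ [5]. Priors are treated in [6], [7]. Lower bounds based on injectivity do not apply to detection, whose output is one bit.

Two lines of work are closer to our problem. Bandeira, Mixon and Recht [8] ask when convex classes remain disjoint under a random linear projection. Signs are kept there, so one designed measurement would separate two classes. Lu et al. [9] and Carmeli et al. [10] show that certain yes/no questions about a quantum state, such as entanglement, require informationally complete measurements. Those results concern fixed measurements and partitions of the set of mixed states. Here the measurements may be adaptive, and both classes are convex sets of vectors with a positive gap between them.

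We know of no earlier treatment of Problem 1.2. The worst-case costs for two cones turn out to be as follows.

| Setting | Fixed | Adaptive |
|---|---|---|
| $\mathbb R^n$, $n\ge2$ (elementary, Remark 2.5) | $2$ | $2$ |
| $\mathbb C^n$, $n\ge 2$ (Theorems 2.2 and 2.7) | $2n-1$ | $2n-1$ |
| Complex, margin $\delta$, any dimension (Theorem 2.4) | $\Theta(1/\delta)$ | $\Theta(\log(1/\delta))$ |

*2) Computational complexity.* Once their functionals have been designed, the adaptive detector and the two-cone recovery scheme below use $O(1)$ operations per measurement. The lower bounds allow unlimited computation.

## II. The two-step scheme for complex cones

### A. Detection

The detector vector of [1] is replaced by a family of functionals, one for each relative phase.

**Theorem 2.1.** For cones $C_1,C_2\subset\mathbb C^n$ the following are equivalent.

(i) $C_1\cup C_2$ is detectable.

(ii) $C_1\cap\mathbb TC_2=\{0\}$.

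(iii) There are $\delta>0$ and functionals $f_t$, $t\in\mathbb R/2\pi\mathbb Z$, of norm at most one, such that for all $t$, $x\in C_1$ and $y\in C_2$,

$$\operatorname{Re}\big(e^{-it}f_t(x)\big)\ge\delta\|x\|,\qquad \operatorname{Re}f_t(y)\le-\delta\|y\|.\tag{2.1}$$

*Proof:* See Subsection IV-A. □

When (2.1) holds we say that the pair *has margin* $\delta$. Our main result is the following lower bound.

**Theorem 2.2.** For every $n\ge2$ there is a detectable union of two cones in $\mathbb C^n$ that no adaptive scheme detects with at most $2n-2$ measurements. This remains true if each measurement may be an arbitrary Hermitian form $x^*Qx$.

*Proof:* See Section III. □

The upper bounds use the reference-wave principle of holography [11] in the following form.

**Lemma 2.3.** If $a(x)\ne0$ and $|b(x)|\le|a(x)|/2$, then $|a(x)|$, $|(a+b)(x)|$ and $|(a+ib)(x)|$ determine $\zeta=b(x)/a(x)$.

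*Proof:* The data give the distances from $\zeta$ to $-1$ and to $i$. These determine $\zeta$ up to reflection in the line through those two points. That line is at distance $1/\sqrt2$ from the origin, whereas $|\zeta|\le1/2$. □

Under (2.1) we have $|f_0(x)|\ge\delta\|x\|$ on $C_1\cup C_2$. Take $a=f_0$ and $b=\delta f/2$, where $\|f\|\le1$. Once $|f_0(x)|$ has been measured, each ratio $f(x)/f_0(x)$ therefore costs two measurements.

The next algorithm keeps one interval of possible values of $\arg f_0(x)$ for each cone.

> **Algorithm 1: Detection by bisection on the phase.**
>
> **Input:** $\delta$ and $(f_t)$ satisfying (2.1).
>
> 1. Measure $|f_0(x)|$. Set $I_1=[-\pi/2,\pi/2]$ and $I_2=[\pi/2,3\pi/2]$.
> 2. While both intervals have length at least $\delta$:
>    - Let $\mu_1,\mu_2$ be their midpoints. Use two measurements to find $w=e^{i\mu_2}f_{\mu_1-\mu_2}(x)/f_0(x)$.
>    - If $\operatorname{Re}w\le0$, set $j=1$. Otherwise set $j=2$ and replace $w$ by $-w$.
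>    - Replace $I_j$ by its right half if $\operatorname{Im}w<0$, and by its left half otherwise.
>
> **Output:** the index whose interval still has length at least $\delta$.

Let $M_{\rm fix}(\delta)$ and $M_{\rm ad}(\delta)$ be the least numbers of fixed and adaptive measurements that suffice for every pair with margin $\delta$, in every dimension.

**Theorem 2.4.** For $0<\delta\le1/2$,

$$\frac1{7680\,\delta}\le M_{\rm fix}(\delta)\le2\Big\lceil\frac\pi\delta\Big\rceil+1,$$

$$\frac19\log_2\frac1\delta-2\le M_{\rm ad}(\delta)\le4\log_2\frac\pi\delta+3 .$$

Algorithm 1 attains the last bound.

*Proof:* See Subsections IV-B and IV-C. □

### B. Remarks on detectability

**Remark 2.5.** Let $C_1,C_2\subset\mathbb R^n$ satisfy $C_1\cap(\pm C_2)=\{0\}$. Separation gives two real functionals. One, $a$, is positive on both cones away from $0$. The other, $b$, is positive on $C_1$ and negative on $C_2$ away from $0$. Since $|a+b|^2-|a-b|^2=4ab$, two fixed measurements detect the union.

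One measurement cannot do so if both cones have interior, because a nonzero functional then takes every positive magnitude on each. Thus the condition in [1, Theorem 2.1], whose necessity is argued there for a single detector vector, is not necessary for longer detectors.

**Remark 2.6.** The single continuous, phase-invariant function $\operatorname{dist}(x,\mathbb TC_1)$ distinguishes any detectable pair. So Theorem 2.2 cannot follow from topology alone, and its proof uses the bounded degree of the measurements. The proof gives no bound on the number of generators. By Theorem 2.4, the cones it produces have margin at most $\pi2^{1-n/2}$.

### C. Recovery

**Theorem 2.7.** For every detectable union of two cones in $\mathbb C^n$, some $2n-1$ fixed measurements determine each signal up to a global phase, and hence determine its cone. For $n\ge2$, the worst-case costs of detection and of recovery therefore both equal $2n-1$, with or without adaptivity.

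*Proof:* Order the coordinates so that $f_0(e_n)\ne0$. By Lemma 2.3, $2n-1$ fixed measurements give $|f_0(x)|$ and the first $n-1$ coordinates of $z=x/f_0(x)$. The equation $f_0(z)=1$ gives the last coordinate, and $|f_0(x)|z$ equals $x$ up to phase. Theorem 2.1(ii) then identifies the cone. The lower bound is Theorem 2.2. □

With a margin, the two-step scheme regains its advantage.

**Theorem 2.8.** Let $L$ cones in $\mathbb C^n$ have rank at most $\Gamma$, and let every pair have margin $\delta$. Then every signal in their union is recovered up to phase from at most

$$(L-1)\big(4\log_2(\pi/\delta)+3\big)+2\Gamma-1$$

adaptive measurements.

*Proof:* As in [1], compare two surviving cones and discard the loser, now using Algorithm 1. If the outcomes are inconsistent with both cones, discard either. The cone of a nonzero signal is never discarded. After $L-1$ comparisons, apply the construction of Theorem 2.7 in the complex span of the survivor. □

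We do not claim that the joint dependence on $L$ and $\delta$ is optimal.

## III. Design of the hard cones and proof of Theorem 2.2

We construct two open convex sets whose phase orbits lie on opposite sides of a transcendental hypersurface. We then show that $2n-2$ measurements always leave a curve of indistinguishable signals crossing it.

We use the following standard facts [12], [13].

- **(F1)** A set defined by a first-order formula in polynomial inequalities is semialgebraic. Its *complexity*, meaning the number and degrees of the polynomials in a quantifier-free description, is bounded in terms of the length and degrees of the formula.
- **(F2)** A semialgebraic subset of $\mathbb R^N$ has dimension less than $N$ exactly when its interior is empty. It then lies in the zero set of a nonzero polynomial whose degree is bounded in terms of the complexity.
- **(F3)** Let $Z\subset\mathbb R^M\times\mathbb R^N$ be semialgebraic. The set $Y_d$ of points of $\mathbb R^N$ with a $d$-dimensional fibre is semialgebraic, and $\dim Z=\max_d(d+\dim Y_d)$.
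- **(F4)** A real-analytic function $g$ on a ball is semialgebraic if $R(u,g(u))\equiv0$ for some nonzero polynomial $R$.

### A. A special family of functionals

For a small $\epsilon>0$ put

$$f_t(x)=e^{it}x_2-x_1+\epsilon\sum_{k=1}^n\exp(e^{ikt})\,x_k,\tag{3.1}$$

and write $f_t'=\partial_tf_t$. Define

$$O_1=\{x:\operatorname{Re}(e^{-it}f_t(x))>0\text{ for all }t\},\qquad O_2=\{x:\operatorname{Re}f_t(x)<0\text{ for all }t\}.$$

These sets are open, convex and invariant under positive scaling. If $x\in O_1$, then $e^{-it}x\notin O_2$ for every $t$. Hence $O_1\cap\mathbb TO_2=\emptyset$.

For $\epsilon=0$ they are $\{\operatorname{Re}x_2>|x_1|\}$ and $\{\operatorname{Re}x_1>|x_2|\}$, which the two measurements $|x_1|,|x_2|$ distinguish. The perturbation supplies the next property. We identify the space of functionals with $\mathbb R^{2n}$.

**Lemma 3.1.** Let $\Sigma$ be a semialgebraic set of functionals with $\dim\Sigma<2n$. Then every open interval contains a $t$ with $f_t\notin\Sigma$.

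*Proof:* Suppose not. By (F2), a nonzero polynomial in the coefficients $c_k$ of $f_t$ and their conjugates vanishes on an interval. With $w=e^{it}$,

$$c_k=r_k(w)+\epsilon\exp(w^k),\qquad\bar c_k=r_k(1/w)+\epsilon\exp(w^{-k}),$$

where $r_1=-1$, $r_2=w$ and the other $r_k$ vanish. Expanding gives a nontrivial relation $\sum_j\rho_j(w)e^{P_j(w)}=0$. Here the $\rho_j$ are nonzero rational functions and the $P_j$ are distinct Laurent polynomials without constant term.

Take a shortest relation of this form. It has at least two terms. Divide it by its first term and differentiate. The first term disappears. No other term does, because $e^P$ is not rational for nonconstant $P$. We obtain a shorter relation, a contradiction. □

Call $(s,x)$ a *contact pair* if $f_s(x)=0$, $f_s'(x)\ne0$, and the function

$$E(t)=\frac{i f_t(x)}{f_s'(x)}-\big(e^{i(t-s)}-1\big)$$

satisfies $\max_t|E''(t)|<1/3$. Contact pairs form a relatively open subset of $\{(s,x):f_s(x)=0\}$. They are preserved when $x$ is multiplied by a nonzero complex number.

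For $\epsilon=0$, the pair $(0,e_1+e_2)$ has $E\equiv0$. By continuity we may fix $\epsilon>0$ so small that a contact pair exists, every $f_t$ is nonzero, and $O_1,O_2$ are nonempty.

**Lemma 3.2.** Let $x(\tau)$ be a $C^1$ curve, and let $(s,x(0))$ be a contact pair with $f_s(\dot x(0))\notin\mathbb Rf_s'(x(0))$. Then the curve meets both $\mathbb TO_1$ and $\mathbb TO_2$.

*Proof:* Multiply the curve by a constant so that $f_s'(x(0))=i$. Reversing $\tau$ if necessary, assume $\operatorname{Re}f_s(\dot x(0))>0$.

Since $E(s)=E'(s)=0$, for $0<|t-s|\le\pi$ we have

$$|E(t)|\le(t-s)^2/6<1-\cos(t-s).$$

Put $A_1(t,\tau)=\operatorname{Re}\big(e^{-i(t-s)}f_t(x(\tau))\big)$ and $A_2(t,\tau)=\operatorname{Re}f_t(x(\tau))$. The estimate shows that $A_1(t,0)>0>A_2(t,0)$ except at $t=s$, where both vanish. Both functions have a positive $\tau$-derivative near $(s,0)$.

By compactness of the circle, $A_1(\cdot,\tau)>0$ for small $\tau>0$, which means $e^{is}x(\tau)\in O_1$. Likewise $A_2(\cdot,\tau)<0$ for small $\tau<0$, which means $x(\tau)\in O_2$. □

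### B. Two auxiliary lemmas

A *patch of dimension $k$* is a real-analytic semialgebraic map $\varphi:B\to\mathbb C^n\setminus\{0\}$ on an open ball $B\subset\mathbb R^k$, such that $d\varphi(u)v\notin\mathbb C\varphi(u)$ for all $u\in B$ and $v\ne0$.

The patch is *transversal at $u$* if some $(s,\varphi(u))$ is a contact pair and

- for $k\ge2$, the map $f_s\circ d\varphi(u):\mathbb R^k\to\mathbb C$ is onto;
- for $k=1$, $f_s(\varphi'(u))\notin\mathbb Rf_s'(\varphi(u))$.

The first lemma shows that transversality survives one measurement.

**Lemma 3.3.** Let $\varphi$ be a patch of dimension $k\ge2$ that is transversal at some point. Let $g:B\to\mathbb R$ be nonconstant, real-analytic and semialgebraic. Then there is $u^*\in B$ with $dg(u^*)\ne0$ such that $\varphi$, restricted to the level hypersurface of $g$ through $u^*$, is transversal at $u^*$.

*Proof:* By the implicit function theorem, there are an open interval $J$ and a ball $B'\subset B$ with the following properties. For $t\in J$, the set

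$$M_t=\{u\in B':f_t(\varphi(u))=0\}$$

is a nonempty manifold of dimension $k-2$. At each $u\in M_t$, the pair $(t,\varphi(u))$ is a contact pair and $f_t\circ d\varphi(u)$ is onto.

*Case $k\ge3$.* Let $Z$ consist of the pairs $(u,f)$ with $f(\varphi(u))=0$ for which either $dg(u)=0$, or $f\circ d\varphi(u)$ does not map $\ker dg(u)$ onto $\mathbb C$. This set is semialgebraic.

For each $u$, the functionals vanishing at $\varphi(u)$ form a real space of dimension $2n-2$. The critical points of $g$ form a set of dimension at most $k-1$.

At a noncritical $u$, choose independent $v_1,v_2\in\ker dg(u)$ and put $h_j=d\varphi(u)v_j$. The classes of $h_1,h_2$ in $\mathbb C^n/\mathbb C\varphi(u)$ are independent over $\mathbb R$. So either they are independent over $\mathbb C$, or one is a nonreal multiple of the other. In both cases $\operatorname{Im}\big(f(h_1)\overline{f(h_2)}\big)$ is a nonzero polynomial on the functionals vanishing at $\varphi(u)$. The fibre of $Z$ over $u$ lies in its zero set, and so has dimension at most $2n-3$.

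By (F3), $\dim Z\le k+2n-3$. By (F3) again, the set $\Sigma$ of functionals whose fibre in $Z$ has dimension at least $k-2$ satisfies $\dim\Sigma\le2n-1$. Lemma 3.1 gives $t\in J$ with $f_t\notin\Sigma$. Since $\dim M_t=k-2$, some $u^*\in M_t$ has $(u^*,f_t)\notin Z$. This point has the required properties.

*Case $k=2$.* After shrinking $J$, there is an analytic curve $u(t)\in M_t$. Suppose that $g(u(t))$ equals a constant $c$. Then all $f_t$ with $t\in J$ lie in

$$\{f:\ f(\varphi(u))=0\text{ for some }u\in g^{-1}(c)\}.$$

This set has dimension at most $1+(2n-2)$, contrary to Lemma 3.1.

Hence there is $t\in J$ such that $dg(u^*)u'(t)\ne0$ at $u^*=u(t)$. Let $v$ span $\ker dg(u^*)$. Then $v$ and $u'(t)$ are independent, and so are their images under the real isomorphism $f_t\circ d\varphi(u^*)$. Differentiating $f_t(\varphi(u(t)))=0$ shows that the image of $u'(t)$ is $-f_t'(\varphi(u^*))$. Thus $f_t(d\varphi(u^*)v)\notin\mathbb Rf_t'(\varphi(u^*))$, as required. □

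To obtain finitely generated cones we shall take limits of schemes, whose measurements may become nearly constant on a patch. The second lemma handles this. It is a form of the Bernstein property of algebraic functions (cf. [14]), and we include a proof.

**Lemma 3.4.** Let $g_\nu$ be holomorphic on the unit ball of $\mathbb C^k$, with $g_\nu(0)=0$ and $\max_{\|u\|\le1/2}|g_\nu(u)|=1$. Suppose that $R_\nu(u,g_\nu(u))\equiv0$ for nonzero polynomials $R_\nu$ of bounded degree. Then a subsequence converges locally uniformly to a nonconstant function satisfying a nonzero polynomial relation.

*Proof:* Normalize the coefficients and pass to a subsequence, so that $R_\nu\to R=\sum_{l\le d}r_l(u)y^l$ with $r_d\not\equiv0$. The set $\Omega$ of points of the ball where $r_d\ne0$ is open, dense and connected.

Let $K\subset\Omega$ be compact and connected, and let it meet the ball of radius $1/2$. Choose $\rho>1$ so large that $R\ne0$ on $K\times\{|y|=\rho\}$. The same holds for $R_\nu$ when $\nu$ is large. Then $|g_\nu|\ne\rho$ on $K$, so $|g_\nu|<\rho$ on $K$ by connectedness. Every compact subset of $\Omega$ lies in such a $K$. Hence the sequence is locally bounded on $\Omega$.

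Through any remaining point, take a complex line on which $r_d\not\equiv0$. On this line take a small circle about the point that lies in $\Omega$. The maximum principle on the disc it bounds, and on nearby translates of that disc, gives local boundedness at the point.

Montel's theorem now yields a limit $g$. It satisfies $g(0)=0$, $\max_{\|u\|\le1/2}|g|=1$ and $R(u,g(u))\equiv0$. □

### C. Proof of Theorem 2.2

For $j=1,2$, let $C_j^\nu$ be generated by the first $\nu$ terms of a dense sequence in $O_j$. Since $C_j^\nu\setminus\{0\}\subset O_j$, these cones are pointed, and their union is detectable by Theorem 2.1. Every point of $O_j$ has a neighbourhood contained in $C_j^\nu$ for all large $\nu$.

Suppose that for every $\nu$ a scheme $S_\nu$ detects $C_1^\nu\cup C_2^\nu$ with at most $2n-2$ Hermitian measurements. We may extend $S_\nu$ so that it measures exactly $2n-2$ nonzero forms on every input in $\mathbb C^n$.

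We claim that for $m=1,\dots,2n-2$, along a subsequence of $\nu$, there are a ball $B\subset\mathbb R^{2n-1-m}$ and maps $\varphi_\nu:B\to\mathbb C^n$ with the following properties.

- **(a)** The first $m$ outcomes of $S_\nu$ are constant on $\varphi_\nu(B)$.
- **(b)** The graphs of the $\varphi_\nu$ are semialgebraic of bounded complexity.
- **(c)** The $2n$ real coordinates of $\varphi_\nu$ extend holomorphically to the complex ball with the same centre and radius, and converge locally uniformly there.
- **(d)** The limit $\varphi$ is a patch, transversal at the centre of $B$.

*1) The first measurement.* Normalize the first forms and pass to a subsequence, so that $Q_\nu\to Q\ne0$.

Some contact pair $(s,x)$ has $x^*Qx\ne0$. Indeed, for all $t$ in some interval, the $x$ for which $(t,x)$ is a contact pair form a nonempty open subset of $\ker f_t$. If $x^*Qx$ vanished on these subsets, the corresponding $f_t$ would all lie in

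$$\Sigma=\{f:x^*Qx=0\text{ for all }x\in\ker f\}.$$

Since $n\ge2$, the kernels of an open set of functionals cover an open subset of $\mathbb C^n$. So $\Sigma$ has empty interior, and Lemma 3.1 gives a contradiction.

Let $z(u)$, $u\in\mathbb R^{2n-2}$, be a real-affine parametrization of $x+x^\perp$ with $z(0)=x$. Let $\sigma$ be the sign of $x^*Qx$. On a small ball about $0$, and for large $\nu$, put

$$\varphi_\nu(u)=z(u)\big/\sqrt{\sigma\,z(u)^*Q_\nu z(u)}.$$

The first outcome is identically $\sigma$, so (a) holds, and (b) and (c) are clear. The limit is a patch. It is transversal at $0$ because the nonzero functional $f_s$ vanishes at $x$, and therefore maps $x^\perp$ onto $\mathbb C$.

*2) The next measurement.* Assume the claim for some $m<2n-2$. By (a), $S_\nu$ uses the same next form $Q_\nu$ throughout $\varphi_\nu(B)$. Put $g_\nu=\varphi_\nu^*Q_\nu\varphi_\nu$. If this function is constant, replace it by the first coordinate of $u$. In either case the next outcome is constant on each level set of $g_\nu$.

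By (c), $g_\nu$ extends holomorphically to the complex ball. By (b), (F1) and (F2), it satisfies a nonzero polynomial relation of bounded degree.

Subtract from $g_\nu$ its value at the centre, and divide by a positive constant so that Lemma 3.4 applies. Neither operation changes the family of level sets. Along a subsequence, $g_\nu\to g$. The limit is real and nonconstant on $B$, and it is semialgebraic by (F4).

Take $u^*$ from Lemma 3.3. After permuting coordinates, write $u=(v,y)$ with $y$ scalar and $\partial_yg(u^*)\ne0$. By Rouché's theorem, there are a complex ball about $v^*$ and a disc about $y^*$ with this property: for all large $\nu$ and all $v$ in the ball, the equation

$$g_\nu(v,y)=g(u^*)$$

has exactly one solution $y=\psi_\nu(v)$ in the disc, and this solution is simple.

The functions $\psi_\nu$ are holomorphic and converge to the corresponding solution for $g$. By uniqueness they are real for real $v$. By (F1) their real graphs have bounded complexity. So the maps $v\mapsto\varphi_\nu(v,\psi_\nu(v))$ satisfy (a)–(c) for $m+1$, and Lemma 3.3 gives (d). The claim follows.

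*3) The contradiction.* For $m=2n-2$, the limit $\varphi$ is a transversal curve. By Lemma 3.2 there are parameters $\tau_1,\tau_2$ and unimodular numbers $\lambda_1,\lambda_2$ with $\lambda_j\varphi(\tau_j)\in O_j$.

For large $\nu$ in the subsequence, $\lambda_j\varphi_\nu(\tau_j)$ is a nonzero element of $C_j^\nu$ for $j=1,2$. By (a) and phase invariance, these two signals give identical outcomes under $S_\nu$. This contradicts detection, so some pair $C_1^\nu,C_2^\nu$ satisfies the theorem. ■

## IV. Appendix

### A. Proof of Theorem 2.1

Since $x$ and $e^{it}x$ give the same outcomes, (i) implies (ii). Subsection IV-B shows that (iii) implies (i).

Assume (ii). Let $U_j$ be the set of unit vectors of $C_j$, and put $K_t=\operatorname{conv}(e^{-it}U_1\cup(-U_2))$. Suppose that $0\in K_t$. Then $e^{-it}x=y$, where $x$ and $y$ are nonnegative combinations from $U_1$ and $U_2$ with total weight one. By (ii), $x=y=0$, which contradicts pointedness.

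So the point $p_t$ of the compact convex set $K_t$ nearest to the origin is nonzero. The functional $f_t(x)=p_t^*x/\|p_t\|$ has real part at least $\|p_t\|$ on $K_t$. Since $\|p_t\|$ is continuous in $t$, (2.1) holds with $\delta=\min_t\|p_t\|>0$. □

### B. Proof of the upper bounds in Theorem 2.4

*Fixed measurements.* Take $N=\lceil\pi/\delta\rceil$ equally spaced phases $t_l$. By Lemma 2.3, $2N+1$ fixed measurements give $|f_0(x)|$ and all the ratios $f_{t_l}(x)/f_0(x)$.

Suppose that nonzero $x\in C_1$ and $y\in C_2$ give the same outcomes. Then there is $t$ with $f_{t_l}(y)=e^{-it}f_{t_l}(x)$ for all $l$. Choose $l$ with $|t-t_l|\le\delta$ on the circle. The first inequality in (2.1) gives

$$\operatorname{Re}f_{t_l}(y)\ge(\delta-|t-t_l|)\|x\|\ge0,$$

which contradicts the second.

*Algorithm 1.* Let $0\ne x\in C_k$, and put $z=x/f_0(x)$ and $\theta=\arg f_0(x)$. We show that $I_k$ always contains $\theta$ and has length at least $\delta$. This holds initially by (2.1).

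Consider a step with $j=k$. Put $\alpha=\theta-\mu_k$, so that $|\alpha|\le\pi/2$. Apply (2.1) with $t=\mu_1-\mu_2$. For either value of $k$, after the possible sign change of $w$,

$$\cos\alpha\operatorname{Re}w-\sin\alpha\operatorname{Im}w=\operatorname{Re}(e^{i\alpha}w)\ge\delta\|z\|.$$

Moreover $\operatorname{Re}w\le0$ and $|w|\le\|z\|$. Hence $\alpha\operatorname{Im}w<0$ and $|\alpha|\ge\delta$. The retained half therefore contains $\theta$ and has length at least $\delta$. So the output is $k$.

The algorithm stops once an interval has been halved $r=\lfloor\log_2(\pi/\delta)\rfloor+1$ times. It makes at most $2r-1$ steps, and hence at most $4r-1$ measurements. □

### C. Proof of the lower bounds in Theorem 2.4

Fix $m\ge1$. We construct a pair with margin $1/(7680m)$ that defeats $m$ fixed measurements, and a pair with margin $2^{-9m-15}$ that defeats $m$ adaptive ones. Since at least one measurement is always needed, the stated bounds follow.

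*1) The cones.* Use coordinates $(x_*,x_{-N},\dots,x_N)$ on $\mathbb C^{2N+2}$. For $|t|\le1$, put $f_t(x)=x_l$, where $l$ is an integer nearest to $Nt$. For $1<t<2\pi-1$, put $f_t(x)=ie^{it/2}x_*$. Given $R\ge1$, define the compact convex sets

$$D_1=\{x:\|x\|\le R,\ \operatorname{Re}(e^{-it}f_t(x))\ge1/5\text{ for all }t\},$$

$$D_2=\{x:\|x\|\le R,\ \operatorname{Re}f_t(x)\le-1/5\text{ for all }t\}.$$

Let $C_k$ be generated by a polytope that contains $D_k$ and lies within distance $1/20$ of it. This pair has margin $1/(10R)$.

*2) Signals in the cones.* Let $|j|\le N/4$ and $s=j/N$. Let $z=(1,p+iq)$, with $p,q\in\mathbb R^{2N+1}$, have norm at most $R$. Assume that

$$q_j=0,\qquad (l-j)q_l\ge6N\ \text{ and }\ |p_l+1|\le\tfrac12\quad\text{for }l\ne j.\tag{4.1}$$

We claim that

$$p_j\le-\tfrac12\ \Rightarrow\ z\in D_2,\qquad p_j\ge\tfrac12\ \Rightarrow\ e^{is}z\in D_1.\tag{4.2}$$

For $1<t<2\pi-1$, the two real parts to be checked are $-\sin(t/2)$ and $\sin(t/2-s)$. Both sines are at least $\sin(1/4)>1/5$.

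For $|t|\le1$ the first implication is immediate. For the second, the real part is $p_l\cos\alpha+q_l\sin\alpha$, where $\alpha=t-s$. If $l=j$, this is at least $\frac12\cos\frac12>\frac15$.

If $l\ne j$, then $\alpha$ has the sign of $l-j$, and $|l-j|/(2N)\le|\alpha|\le5/4$. In this range $|\sin\alpha|\ge\frac34|\alpha|$. The real part is therefore at least $-\frac32+\frac94>\frac15$. This proves (4.2).

*3) An invisible perturbation.* Given $m$ functionals, let $W\subset\mathbb R^{2N+1}$ be spanned by the real and imaginary parts of their coefficient vectors on $x_{-N},\dots,x_N$. Let $P_W$ be the orthogonal projection onto $W$.

We have $\sum_j\|P_We_j\|^2=\dim W\le2m$. So any set of $32m$ indices contains a $j$ with $\|P_We_j\|\le1/4$. Put

$$p=-\mathbf 1,\qquad p'=-\mathbf 1+2(e_j-P_We_j),$$

where $\mathbf 1$ is the all-ones vector. For every $q$, the $m$ functionals agree on $z=(1,p+iq)$ and $z'=(1,p'+iq)$.

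Suppose that $|j|\le N/4$, that $q$ satisfies (4.1), and that $\|q\|+\sqrt{2N+1}+3\le R$. Then (4.2) gives $z\in C_2$ and $e^{is}z'\in C_1$, and these signals have the same outcomes.

*4) Fixed measurements.* Take $N=64m$ and $R=12N$. Choose $j$ with $|j|\le N/4$ as in step 3. Put $q_j=0$ and $q_l=6N/(l-j)$ for $l\ne j$. Then $\|q\|\le6N\pi/\sqrt3<11N$, so step 3 applies and the scheme fails. The margin is $1/(7680m)$.

*5) Adaptive measurements.* Take $N=64m\,4^m$ and $R=7N^{3/2}16^m$. Then $10R\le2^{9m+15}$.

On signals $(1,-\mathbf 1+iq)$, the value of a complex functional is determined by two real linear queries to $q$. We answer $2m$ such queries while leaving $32m$ possible positions for the sign change of $q$. Each query is absorbed by the coordinates being discarded, much as in lifting arguments for decision trees [15].

Put $\rho_k=4^{2m-k}\sqrt N$. After $k$ queries we maintain an interval $I_k$ of $N/2^{k+1}$ indices and an affine map $T_k:\mathbb R^{I_k}\to\mathbb R^{2N+1}$. For $\|v\|\le\rho_k$ they satisfy the following conditions.

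- $T_kv$ equals $v$ on $I_k$. Its entries are at least $1$ to the right of $I_k$ and at most $-1$ to the left.
- The first $k$ answers for $q=6NT_kv$ do not depend on $v$.
- $\|T_kv\|\le\rho_0+\sqrt{2N+1}$.

Start with $I_0\subset[-N/4,N/4]$, and let $T_0$ pad with $-1$ on the left and $1$ on the right.

The next query has the form $\langle w,v\rangle+\text{const}$. If $w=0$, replace it by any nonzero vector. Let $I_{k+1}$ be a half of $I_k$ on which $w$ has the smaller norm, and let $J$ be the other half. Scale the two restrictions $w'$ and $w_J$ together so that $\|w'\|\le\|w_J\|=1$.

Extend $v'\in\mathbb R^{I_{k+1}}$ to $v\in\mathbb R^{I_k}$ by

$$v_J=\sigma\big(\mathbf 1+\rho_{k+1}|w_J|\big)-\langle w',v'\rangle w_J .$$

Here $|w_J|$ is taken entrywise, and $\sigma=1$ if $J$ is the right half, $\sigma=-1$ otherwise. Then $\langle w,v\rangle$ does not depend on $v'$. If $\|v'\|\le\rho_{k+1}$, every entry of $\sigma v_J$ is at least $1$, and

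$$\|v\|\le\sqrt N+3\rho_{k+1}\le\rho_k .$$

So $T_{k+1}v'=T_kv$ satisfies all three conditions.

After $2m$ queries, the $m$ functionals used by the scheme are determined, and $I_{2m}$ has $32m$ indices. Choose $j\in I_{2m}$ as in step 3. Put $v_l=\operatorname{sgn}(l-j)$ for $l\in I_{2m}$, so that $\|v\|\le\rho_{2m}$, and put $q=6NT_{2m}v$.

This $q$ satisfies (4.1) and the norm condition of step 3. The signals $z\in C_2$ and $e^{is}z'\in C_1$ follow the same branch of the scheme and give the same outcomes. So the scheme fails. □
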